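\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\p}{\partial}
\newcommand{\vs}{\varsigma}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Sym}{Sym}

\title{Doubly exponential local stabilization of a two-fluid Stokes bubble by localized feedback, in any dimension}
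\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a closed interface with surface tension between two Stokes fluids in a bounded domain of $\R^d$, $d\geq 2$. The control is a normal force on an arbitrarily small patch of the interface, or a volume force in an arbitrarily small ball inside one fluid. The initial interface is close to a prescribed sphere in a subcritical Sobolev norm, and encloses the same volume. For every $\lambda\geq1$ we give an explicit finite-rank feedback that drives the interface to this sphere, position included, at the exponential rate $\lambda$, with constants $e^{C\lambda}$, for data of size $e^{-C\lambda}$. When there is no external force, a single feedback law gives doubly exponential convergence on a fixed neighborhood of the sphere. This law can be taken linear and time-dependent, or nonlinear and stationary. For a concentric spherical container and a patch that is not dense, we show that the order $e^{C\lambda}$ is optimal, and that so is the doubly exponential order among controls bounded by a multiple of the initial perturbation. This improves a theorem of Court, who obtained exponential stabilization in dimension~2, up to translations, with a feedback of infinite rank acting on the whole interface.
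\end{abstract}

\tableofcontents

\section{Introduction}

A slightly deformed bubble in a very viscous fluid relaxes to a sphere. The speed of this relaxation is fixed by the physical parameters, and the final position depends on the initial shape. We ask how much faster the bubble can be brought to a sphere chosen in advance, when one may only push on a small part of the system. We show that doubly exponential convergence can be achieved by feedback, and that in general this order cannot be improved by controls of the size of the initial perturbation.

\subsection{The model}

Let $\Omega\subset\R^d$, $d\geq2$, be smooth, bounded and connected. A closed hypersurface $\Gamma(t)\subset\Omega$ separates an inner fluid $\Omega^-(t)$ from an outer fluid $\Omega^+(t)$. The viscosity $\nu$ takes the constant value $\nu^\pm>0$ in $\Omega^\pm(t)$. With $\varepsilon(u)=\Sym\nabla u$ and $\sigma(u,p)=2\nu\varepsilon(u)-pI$, the velocity $u$, the pressure $p$ and the interface solve
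\begin{subequations}\label{sys}
\begin{align}
-\divg\sigma(u,p)=f+f_c,\qquad \divg u&=0 &&\text{in }\Omega^\pm(t),\label{sys-a}\\
u&=0&&\text{on }\p\Omega,\\
[u]=0,\qquad -[\sigma(u,p)]n&=\mu\kappa n+g&&\text{on }\Gamma(t),\label{sys-c}\\
V_\Gamma&=u\cdot n&&\text{on }\Gamma(t).\label{sys-d}
\end{align}
\end{subequations}
Here $n$ is the unit normal pointing into $\Omega^+(t)$, $V_\Gamma$ is the normal velocity, $[\varphi]=\varphi^+-\varphi^-$, and $\mu>0$ is the surface tension coefficient. The curvature is defined by $\kappa n=\Delta_{\Gamma(t)}\Id$. The force $f$ is given, and $g$, $f_c$ are control forces.

The target is the boundary of any closed ball contained in $\Omega$. After a translation and a dilation it is the unit sphere $\Sp$. We write nearby interfaces as
\begin{equation}\label{graph}
\Gamma_h=\{r_h(y)\,y:\ y\in\Sp\},\qquad r_h=(1+dh)^{1/d}.
\end{equation}
Then $\Gamma_h$ encloses the same volume as $\Sp$ exactly when $h$ has zero mean. This condition is necessary for convergence to $\Sp$, since the flow preserves volume. We denote by $H^\vs_\circ$ the elements of $H^\vs(\Sp)$ with zero mean. Throughout the paper we fix
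\[
s>\frac{d+1}{2},\qquad \cF=H^{\max(s-2,0)}(\Omega;\R^d),
\]
and we take $\Gamma(0)=\Gamma_{h_0}$ with $h_0\in H^s_\circ$. The exponent $(d+1)/2$ is the critical one for the scaling of~\eqref{sys}. The control $v(t)\in\cV$ acts through a fixed function $\chi\not\equiv0$, whose support may be arbitrarily small, in one of two ways.
\begin{itemize}
\item[(I)] \emph{A normal force on a patch.} Here $\chi\in C^\infty(\Sp)$, $\cV=H^{s-3/2}(\Sp)$, $g(x)=(\chi v)(x/|x|)\,n(x)$ and $f_c=0$.
\item[(II)] \emph{A force away from the interface.} Here $\chi\in C_c^\infty(\Omega\setminus\Sp)$, $\cV=\cF$, $f_c=\chi v$ and $g=0$.
\end{itemize}
A \emph{solution} on $[0,T]$ is a function $h$ in
\[
\cZ_T=L^2(0,T;H_\circ^{s+1/2})\cap H^1(0,T;H_\circ^{s-1/2})\hookrightarrow C([0,T];H^s_\circ)
\]
such that, for almost every $t$, the weak solution of \eqref{sys-a}--\eqref{sys-c} with $\Gamma(t)=\Gamma_{h(t)}$ satisfies~\eqref{sys-d}. We include $\sup_t\|h(t)\|_{H^s}$ in the norm of $\cZ_T$.

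For the uncontrolled two-phase problem, with or without inertia, and for the stability of the family of spheres, we refer to the monographs \cite{PS16,DS21}. Well-posedness of the planar Stokes problem for graphs, in all subcritical Sobolev spaces, is proved in~\cite{MP21}.

\subsection{Main results}

The feedback stabilization of \eqref{sys} was studied by Court. His result \cite[Theorem~1.1]{Cou22} concerns $d=2$, $s=2$ and $\nu^+=\nu^-$. For each $\lambda>0$ it provides a feedback under which a Lagrangian parameterization of the interface converges locally to that of a circle at the rate $e^{-\lambda t}$, modulo translations. The feedback is vector-valued, acts on the whole interface, and contains a second-order differential operator. The dependence of the feedback on $\lambda$ is not quantified, and the three-dimensional case is left open \cite[Section~7]{Cou22}. Our first result removes these restrictions for the motion of the interface.

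\begin{theorem}\label{th1}
Let $d\geq2$, $s>(d+1)/2$, and let the control be of type (I) or (II). There exist $C>0$ and, for every $\lambda\geq1$, a linear operator $\cK_\lambda:H^s_\circ\to\cV$, of rank at most $C\lambda^{d-1}$ and norm at most $e^{C\lambda}$, with the following property. If $h_0\in H^s_\circ$ and
\[
\|h_0\|_{H^s}+\|e^{\lambda t}f\|_{L^2(0,\infty;\cF)}+\|f\|_{L^\infty(0,\infty;\cF)}\leq e^{-C\lambda},
\]
then system \eqref{sys} with $v=\cK_\lambda h$ has a solution, which is unique if $f=0$. Every maximal solution is global and satisfies
\[
\|e^{\lambda t}h\|_{\cZ_\infty}\leq e^{C\lambda}\big(\|h_0\|_{H^s}+\|e^{\lambda t}f\|_{L^2(0,\infty;\cF)}\big).
\]
\end{theorem}

The operator $\cK_\lambda$ is given by formula \eqref{feedback}. It reads finitely many moments of the whole interface; it is the actuation that is localized. No quotient by translations is taken, so the limit is $\Sp$ itself. By letting $\lambda$ vary, we obtain one feedback that is faster than every exponential, on one neighborhood of the sphere.

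\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, let $f=0$. There exist $\alpha,\eta,C>0$ such that the following holds for all $h_0\in H^s_\circ$ with $\|h_0\|_{H^s}\leq\eta$.
\begin{itemize}
\item[(a)] With $v(t)=\cK_{\lambda(t)}h(t)$ and $\lambda(t)=e^{\alpha t}$, system \eqref{sys} has a unique global solution, and
\[
\|h(t)\|_{H^s}+\|v(t)\|_{\cV}\leq C\exp(-e^{\alpha t})\,\|h_0\|_{H^s},\qquad t\geq0.
\]
\item[(b)] There is a map $\cK$ from a neighborhood of $0$ in $H^s_\circ$ into $\cV$, independent of $t$ and $h_0$, locally Lipschitz away from $0$, with $\|\cK(h)\|_\cV\leq\|h\|_{H^s}^{1/2}$, such that system \eqref{sys} with $v=\cK(h)$ has a unique global solution, and
\[
\|h(t)\|_{H^s}\leq\|h_0\|_{H^s}^{\,e^{\alpha t}/2},\qquad t\geq0.
\]
\end{itemize}
\end{theorem}

The third result is a lower bound for the nonlinear system. It applies to open-loop controls as well as to feedbacks. We set
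\[
\beta=\frac{\mu}{2(\nu^++\nu^-)}.
\]

\begin{theorem}\label{th3}
Let $\Omega$ be a ball centered at the origin and let $f=0$. Let the control be of type (I), with $\chi=0$ on a geodesic ball of $\Sp$ of radius $\vartheta_0>0$. Let $(T,M,\Theta)$ be as in one of the following cases.
\begin{itemize}
\item[(a)] $M\geq1$ and $\bar\alpha>\pi\beta/(2\vartheta_0)$ are arbitrary, $T$ is large enough in terms of them, and $\Theta=\exp(-e^{\bar\alpha T})$.
\item[(b)] $T=1$, $M=e^{c\lambda}$ and $\Theta=e^{-\lambda/2}$, where $c>0$ is a suitable constant and $\lambda$ is large enough.
\end{itemize}
Then there are smooth $h_0\neq0$, arbitrarily small in $H^s_\circ$, such that every solution on $[0,T]$ with $\|v\|_{L^\infty(0,T;\cV)}\leq M\|h_0\|_{H^s}$ satisfies $\|h(T)\|_{H^s}\geq\Theta\|h_0\|_{H^s}$.
\end{theorem}

In this geometry, case (a) shows that the estimate of Theorem~\ref{th2}(a) is optimal up to the value of $\alpha$. Theorem~\ref{th1} gives $e^{\lambda t}\|h(t)\|_{H^s}+\|v(t)\|_\cV\leq e^{C\lambda}\|h_0\|_{H^s}$ for small data, and case (b) shows that $e^{C\lambda}$ cannot be replaced there by $e^{o(\lambda)}$.

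Theorem~\ref{th1} differs from \cite{Cou22} in two further respects. It concerns the interface rather than its parameterization, and it asks that $f$ be bounded in time. When the control may act on the whole interface, Proposition~\ref{prop-lag} gives the convergence of the parameterization without this extra assumption, in every dimension and without a quotient. All our stabilization results are local, and we prove uniqueness only for $f=0$.

Among related works, Court \cite{Cou23} studies the approximate controllability of a linearized planar bubble with inertia, again with a control on the whole interface. Krstic \cite{Krs26a,Krs26b} stabilizes linearized models of two-fluid channels, jets and liquid bridges. Doubly exponential convergence was obtained for parabolic equations with open-loop bilinear controls in \cite{ACU21}. We know of no earlier stabilization result for \eqref{sys} with $d\geq3$ or with a localized control.

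\subsection{Method}

As in \cite{Cou22}, we eliminate the fluid by a Poincar\'e--Steklov operator. The description \eqref{graph} removes the tangential displacements, which are responsible for the infinite-rank part of the feedback in \cite{Cou22}. The linearized system is $h'+Ah=Bv$, where $A$ is nonlocal, self-adjoint and of order one.

The central step is a spectral inequality: sums of eigenfunctions of $A$ with eigenvalues at most $\lambda$ are observed through $\chi$ with a constant $e^{C\lambda}$. It plays the role of the Lebeau--Robbiano inequality \cite{LR95}. The eigenfunctions depend on $\Omega$ and are not explicit. We show, however, that $A$ is diagonal on spherical harmonics up to an exponentially small error. This gives quantitative analyticity, and we conclude by propagation of smallness, as is done for the Laplace and Stokes operators in \cite{AEWZ14,CSZ17}.

To turn a spectral inequality into a feedback we use Xiang's idea of a Lyapunov function with a large weight on the low frequencies \cite{Xia20}; see \cite{GHMXZ26,XXZ26} for other quantitative constructions. Our weight depends on $\lambda$ in such a way that the logarithm of the Lyapunov function is uniformly Lipschitz in $\lambda$. This allows $\lambda$ to grow exponentially along a trajectory. The stationary law then comes from the implicit Lyapunov function method \cite{Kor79,PEP15}.

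The operator $A$ resembles $\beta\sqrt{-\Delta_\Sp}$. The half-heat equation on the circle is not null controllable from an arc, because its adjoint solutions include holomorphic functions of $e^{t+ix}$ \cite{Koe17,HK25}. Theorem~\ref{th3} rests on a quantitative form of this idea, obtained with Lindel\"of's summation formula \cite{Lin05}.

Section~\ref{sec-prel} collects the tools, and section~\ref{sec-change} reduces \eqref{sys} to an equation on $\Sp$. Section~\ref{sec-lin} describes $A$. Section~\ref{sec-feed} contains the spectral inequality and the feedback. Theorems~\ref{th1} and~\ref{th2} are proved in section~\ref{sec-nl}, and Theorem~\ref{th3} in section~\ref{sec-opt}. Section~\ref{sec-lag} deals with the Lagrangian description. Three technical proofs are postponed to the Appendix.

\section{Functional setting and preliminaries}\label{sec-prel}

\subsection{Function spaces and notation}

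We write $\Ba_r$ for the open ball of radius $r$ centered at $0$, and we set $\Omega_*^-=\Ba_1$ and $\Omega_*^+=\Omega\setminus\overline{\Ba}_1$. Both sets are connected. Sobolev spaces with no indicated domain are taken on $\Sp$, and bold letters denote spaces of vector fields. The space $H^\vs_\pm$ consists of the functions on $\Omega$ that are of class $H^\vs$ in each $\Omega_*^\pm$. The bracket $\langle\cdot,\cdot\rangle$ is the duality extending the $L^2$ product. Constants $C$ may depend on $d,s,\Omega,\nu^\pm,\mu,\chi$, but not on $\lambda$, except in section~\ref{sec-lag}.

Let $\mathcal Y_\ell$ be the space of spherical harmonics of degree $\ell$, and $\pi_\ell$ the $L^2$-orthogonal projection onto it. For $\ell\geq1$ we have $\dim\mathcal Y_\ell\leq C\ell^{d-2}$, and $\|Y\|_{L^\infty}\leq C\ell^{(d-2)/2}\|Y\|_{L^2}$ for $Y\in\mathcal Y_\ell$. The operator
\[
J=-\Delta_\Sp-(d-1)
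\]
equals $(\ell-1)(\ell+d-1)$ on $\mathcal Y_\ell$, so it is nonnegative on functions with zero mean.

Since $s>(d+1)/2$, the following standard facts hold. The space $H^{s-1/2}(\Omega)$ is an algebra, and it acts by multiplication on $H^\vs_\pm$ for $0\leq\vs\leq s-1/2$. For $s_1\geq s-1$, the space $H^{s_1}(\Sp)$ is an algebra of continuous functions, and it acts on $H^\vs(\Sp)$ for $|\vs|\leq s_1$. On $\Sp$ we also have the tame estimate
\begin{equation}\label{tame}
\|\varphi\psi\|_{H^{s-1/2}}\leq C\big(\|\varphi\|_{H^{s-1}}\|\psi\|_{H^{s-1/2}}+\|\varphi\|_{H^{s-1/2}}\|\psi\|_{H^{s-1}}\big).
\end{equation}
Finally, if $s_1>d/2+1$ and $0\leq\vs\leq s_1$, the map $(\varphi,X)\mapsto\varphi\circ X\in H^\vs(\R^d)$ is jointly continuous in $\varphi\in H^\vs(\R^d)$ and in the diffeomorphism $X\in\Id+\HH^{s_1}(\R^d)$; see \cite{IKT13}.

We use propagation of smallness in the following form.

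\begin{lemma}\label{lem-small}
Let $D\subset\R^d$ be open and connected. Let $\Sigma=D$, or $\Sigma=\Sp\subset D$. Let $K\subset\Sigma$ be compact, and let $\omega\Subset\Sigma$ be nonempty and open in $\Sigma$. There exist $C>0$ and $\theta\in(0,1)$ such that every biharmonic $w\in L^2(D)$ satisfies
\[
\|w\|_{L^\infty(K)}\leq C\|w\|_{L^2(D)}^{1-\theta}\|w\|_{L^2(\omega)}^\theta .
\]
\end{lemma}

\begin{proof}
We use a theorem of Vessella \cite{Ves99}, see also \cite{AEWZ14}. If $|\p^\gamma w|\leq ML^{|\gamma|}\gamma!$ on the ball $\Ba_2$ of a Euclidean space for all multi-indices $\gamma$, and if $G\subset\Ba_1$ has positive measure, then $\|w\|_{L^\infty(\Ba_1)}\leq CM^{1-\theta}\|w\|_{L^1(G)}^\theta$. The constants $C$ and $\theta$ depend only on $L$, $|G|$ and the dimension. A biharmonic function satisfies such derivative bounds on compact subsets of $D$, with $M=C\|w\|_{L^2(D)}$, and they persist in analytic charts of $\Sigma$. It remains to iterate along finitely many chains of coordinate balls joining $\omega$ to $K$.
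\end{proof}

\subsection{On the stationary transmission problem}

Let $\nu=\nu^\pm$ in $\Omega_*^\pm$. We look for $u\in\HH^1_0(\Omega)$, and $p\in L^2(\Omega)$ with zero mean, such that
\begin{equation}\label{trans}
\divg u=k,\qquad\int_\Omega\sigma(u,p):\nabla\varphi=\int_\Omega(G:\nabla\varphi+f\cdot\varphi)+\langle g,\varphi\rangle\quad\text{for all }\varphi\in\HH^1_0(\Omega).
\end{equation}
The next result is classical. We recall its proof in Appendix~\ref{app1}.

\begin{lemma}\label{lem-reg}
Let $\vs\geq0$ and $\int_\Omega k=0$. If the right side below is finite, then \eqref{trans} has a unique solution, and
\[
\|u\|_{H^{\vs+1}_\pm}+\|p\|_{H^\vs_\pm}\leq C_\vs\big(\|G\|_{H^\vs_\pm}+\|k\|_{H^\vs_\pm}+\|g\|_{H^{\vs-1/2}(\Sp)}+\|f\|_{H^{\max(\vs-1,0)}(\Omega)}\big).
\]
\end{lemma}

\section{Extension of deformations and change of variables}\label{sec-change}

\subsection{Extension of deformations}

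Choose $\zeta\in C_c^\infty(\R)$ with $\zeta(0)=1$, and set
\[
(EZ)(ry)=\sum_{\ell\geq0}\zeta\big((1+\ell)(r-1)\big)\,\pi_\ell Z(y).
\]
We take the support of $\zeta$ so small that $EZ$ is supported in a thin closed shell around $\Sp$, contained in $\Omega$ and, in case (II), disjoint from $\operatorname{supp}\chi$. This standard right inverse of the trace is bounded from $\HH^\vs(\Sp)$ to $\HH^{\vs+1/2}(\R^d)$ for $\vs>0$.

Let $Z$ be small in $\HH^s$ and $X=\Id+Z$. Since $H^{s+1/2}(\R^d)\hookrightarrow C^1$, the map $EZ$ is a strict contraction. Hence $\tilde X=\Id+EZ$ is a $C^1$ diffeomorphism of $\R^d$ that extends $X$ and preserves $\Omega$. The field $N(Z)=(\cof\nabla\tilde X)y\in\HH^{s-1}$ is polynomial in $Z$, and the pull-back of $n\,d\Gamma$ by $X$ is $N(Z)\,dy$. We pull back surface and volume forces by
\[
\tilde g=|N(Z)|\,g\circ X,\qquad\tilde f=(\det\nabla\tilde X)\,f\circ\tilde X .
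\]
By the continuity of composition at $(0,\Id)$ and linearity in $f$, we have $\|\tilde f\|_\cF\leq C\|f\|_\cF$ for small $Z$.

\begin{proposition}\label{prop-P}
For $Z$ near $0$ in $\HH^s$, let $u$ be the two-phase Stokes flow with interface $X(\Sp)$, volume force $f$ and stress jump $-[\sigma(u,p)]n=g$. Then $u\circ X=\cP(Z)(\tilde g,\tilde f)$, where $Z\mapsto\cP(Z)$ is smooth with values in the bounded linear operators from $\HH^{\vs-1}\times\cF$ to $\HH^\vs$, for $\vs\in\{s-1,s-1/2\}$. Moreover
\begin{equation}\label{flux}
\cP(Z)(N(Z),0)=0,\qquad\langle N(Z),\cP(Z)(\tilde g,\tilde f)\rangle=0 .
\end{equation}
\end{proposition}

\begin{proof}
We change variables in the weak formulation. Up to a constant in the pressure, $(\tilde u,\tilde p)=(u,p)\circ\tilde X$ solves \eqref{trans} with forces $\tilde f$, $\tilde g$ and
\[
G=\sigma(\tilde u,\tilde p)-\big(2\nu\Sym(\nabla\tilde u(\nabla\tilde X)^{-1})-\tilde pI\big)\cof\nabla\tilde X,\qquad k=(I-\cof\nabla\tilde X):\nabla\tilde u .
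\]
By Piola's identity, $k$ has zero mean for every $\tilde u\in\HH^1_0(\Omega)$. Both expressions are linear in $(\nabla\tilde u,\tilde p)$. Their coefficients vanish at $Z=0$ and are smooth functions of $Z$ with values in $H^{s-1/2}_\pm$. We apply Lemma~\ref{lem-reg} with the exponent $\vs-1/2$, which is positive because $s>3/2$. A Neumann series and the trace theorem give the first assertion. A constant normal force is balanced by a piecewise constant pressure, and $u$ has no flux through the interface. This proves \eqref{flux}.
\end{proof}

\subsection{The evolution equation on the sphere}

For $\Gamma_h$ we take $Z_h=(r_h-1)y$. The normal field and the curvature at the point $r_h(y)y$ are
\[
N_h=N(Z_h)=r_h^{d-1}y-r_h^{-1}\nabla_\Sp h,\qquad
\kappa_h=\frac1{r_h}\divg_\Sp\frac{\nabla_\Sp r_h}{\sqrt{r_h^2+|\nabla_\Sp r_h|^2}}-\frac{d-1}{\sqrt{r_h^2+|\nabla_\Sp r_h|^2}} .
\]
By Taylor's formula, $\kappa_h+d-1=-J(h)h$. Here $J(h)$ is a linear operator of order two whose coefficients are smooth functions of $(y,h,\nabla_\Sp h)$, and $J(0)=J$. We set
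\[
\mathcal W(h)(k,v,\tilde f)=
\begin{cases}
\cP(Z_h)\big((-\mu J(h)k+\chi v)N_h,\ \tilde f\big)&\text{in case (I)},\\
\cP(Z_h)\big(-\mu(J(h)k)N_h,\ \tilde f+\chi v\big)&\text{in case (II)},
\end{cases}
\]
and $\bx=(h,v,\tilde f)$. Since $\p_tZ_h\cdot N_h=\p_th$, the first identity in \eqref{flux} shows that, for small $h$, system \eqref{sys} is equivalent to $h'=N_h\cdot\mathcal W(h)\bx$. We define linear operators $A$, $B$, $\mathcal R$ by $y\cdot\mathcal W(0)\bx=-Ah+Bv+\mathcal R\tilde f$, and write the equation as
\begin{equation}\label{evol}
h'+Ah=Bv+\mathcal R\tilde f+Q(\bx),\qquad h(0)=h_0 .
\end{equation}
By \eqref{flux} every term has zero mean. The operators $B:\cV\to H^{s-1/2}_\circ$ and $\mathcal R:\cF\to H^{s-1/2}_\circ$ are bounded. Let $\|\bx\|_\vs=\|h\|_{H^\vs}+\|v\|_\cV+\|\tilde f\|_\cF$.

\begin{lemma}\label{lem-Q}
If $\bx$, $\bx_1$, $\bx_2$ are small for the norm $\|\cdot\|_s$, then
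\begin{align}
\|Q(\bx)\|_{H^{s-1/2}}&\leq C\|\bx\|_s\|h\|_{H^{s+1/2}},\label{Q1}\\
\|Q(\bx_1)-Q(\bx_2)\|_{H^{s-1/2}}&\leq C\sum_{i=1,2}\big(\|\bx_i\|_s\|\bx_1-\bx_2\|_{s+1/2}+\|\bx_i\|_{s+1/2}\|\bx_1-\bx_2\|_s\big).\label{Q2}
\end{align}
\end{lemma}

\begin{proof}
Let $\vs\in\{s-1,s-1/2\}$. The field $N_h$ and the coefficients of $J(h)$ are smooth functions of $h\in H^s$ with values in $H^{s-1}$, and this algebra acts on $H^{\vs-1}$. By Proposition~\ref{prop-P}, $\mathcal W(h):H^{\vs+1}\times\cV\times\cF\to\HH^\vs$ is therefore a smooth function of $h$ near $0$ in $H^s$. The powers of $r_h$ are smooth functions of $h$ with values in $H^s$, so
\begin{align*}
\|N_{h_1}-N_{h_2}\|_{H^{s-1}}&\leq C\|h_1-h_2\|_{H^s},\\
\|N_{h_1}-N_{h_2}\|_{H^{s-1/2}}&\leq C\|h_1-h_2\|_{H^{s+1/2}}+C\|h_2\|_{H^{s+1/2}}\|h_1-h_2\|_{H^s}.
\end{align*}
Now $Q(\bx)=(N_h-y)\cdot\mathcal W(h)\bx+y\cdot(\mathcal W(h)-\mathcal W(0))\bx$. By \eqref{tame}, its norm is at most $C\|h\|_{H^s}\|\bx\|_{s+1/2}+C\|h\|_{H^{s+1/2}}\|\bx\|_s$, which gives \eqref{Q1}. Varying one factor at a time gives \eqref{Q2}.
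\end{proof}

\section{On the linearized system}\label{sec-lin}

\subsection{A normal Poincar\'e--Steklov operator}

Let $\mathbf V=\{w\in\HH^1_0(\Omega):\divg w=0\}$. By Korn's inequality, $\mathfrak a(u,w)=\int_\Omega2\nu\,\varepsilon(u):\varepsilon(w)$ is an equivalent inner product on $\mathbf V$. For $\phi\in H^{-1/2}$ we define $u_\phi\in\mathbf V$ and $\cN\phi\in H^{1/2}_\circ$ by
\[
\mathfrak a(u_\phi,w)=\langle\phi,w\cdot y\rangle\quad\text{for all }w\in\mathbf V,\qquad\cN\phi=(u_\phi\cdot y)_{|\Sp}.
\]
Thus $A=\mu\cN J$. In each phase the pressure is harmonic and $u_\phi$ is biharmonic. The following lemma describes $\cN$ on spherical harmonics. It is proved in Appendix~\ref{app2}.

\begin{lemma}\label{lem-modes}
Let $\phi\in H^{-1/2}$. The constants below do not depend on $\phi$.
\begin{itemize}
\item[(i)] There exist $\delta>0$, $\ell_0$ and numbers $n_\ell=\beta/(\mu\ell)+O(\ell^{-2})$ such that
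\[
\|\pi_\ell\cN\phi-n_\ell\pi_\ell\phi\|_{L^2}\leq Ce^{-2\delta\ell}\|\phi\|_{H^{-1/2}},\qquad\ell\geq\ell_0 .
\]
\item[(ii)] If $0<r_1\neq1$ and $\overline\Ba_{r_1}\subset\Omega$, then, with $C$ depending on $r_1$,
\[
\|\pi_\ell\cN\phi\|_{L^2}\leq e^{C\ell}\max_{j\leq3}\|\nabla^ju_\phi\|_{L^\infty(\p\Ba_{r_1})},\qquad\ell\geq1 .
\]
\item[(iii)] If $\Omega=\Ba_R$, there exist a half-integer $x_0>2$ and a function $a$, holomorphic near
\[
\mathcal D=\{z\in\mathbb C:\ \Re z\geq x_0+|\Im z|^{1/2}\},
\]
such that $a(z)-\beta z$ is bounded on $\mathcal D$, and $AY=a(\ell)Y$ for all $Y\in\mathcal Y_\ell$ with $\ell>x_0$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop-N}
The operator $\cN$ is symmetric and coercive on $H^{-1/2}_\circ$. It is an isomorphism from $H^{\vs-1}_\circ$ onto $H^\vs_\circ$ for every $\vs\geq1/2$.
\end{proposition}

\begin{proof}
We have $\langle\psi,\cN\phi\rangle=\mathfrak a(u_\psi,u_\phi)$. Every $k\in H^{1/2}_\circ$ is the normal trace of some $w\in\mathbf V$ with $\|w\|_{H^1}\leq C\|k\|_{H^{1/2}}$. Indeed, we can extend $ky$ to a field in $\HH^1_0(\Omega)$ and correct its divergence in each phase with Bogovskii's operator \cite[Chapter~III]{Gal11}. Hence $\|\phi\|^2_{H^{-1/2}}\leq C\,\mathfrak a(u_\phi,u_\phi)$ for $\phi\in H^{-1/2}_\circ$, and the case $\vs=1/2$ follows from the Lax--Milgram theorem. By Lemma~\ref{lem-modes}(i), $\phi\in H^{\vs-1}$ if and only if $\cN\phi\in H^\vs$, with equivalent norms.
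\end{proof}

\subsection{The evolution operator}

Let $\cH$ be the space $H^{1/2}_\circ$ with the equivalent inner product $(h,k)=\langle\cN^{-1}h,k\rangle$, and let $\|\cdot\|$ be its norm. Let $\mathcal Uh=u_{\cN^{-1}h}$, so that $\|\mathcal Uh\|_{H^1(\Omega)}\leq C\|h\|$. Testing the Stokes problem that defines $Bv$ with $\mathcal Uk$, we find
\begin{equation}\label{adj}
(Bv,k)=\langle v,B^*k\rangle,\qquad B^*k=\chi k\ \text{ in case (I)},\qquad B^*k=\chi\,\mathcal Uk\ \text{ in case (II)}.
\end{equation}

\begin{proposition}\label{prop-A}
The operator $A$ with domain $H^{3/2}_\circ$ is self-adjoint and nonnegative in $\cH$, and has compact resolvent. For $\vs\geq1/2$,
\[
|h|_\vs=\|(1+A)^{\vs-1/2}h\|
\]
is an equivalent norm on $H^\vs_\circ$. Let $\cH_\lambda$ be the span of the eigenfunctions of $A$ with eigenvalues at most $\lambda$. There is $C_1$ such that, for all $\lambda\geq1$ and $h\in\cH_\lambda$,
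\begin{equation}\label{low}
\|h\|\leq C\lambda^{1/2}\Big\|\sum_{\ell\leq C_1\lambda}\pi_\ell h\Big\|_{L^2}.
\end{equation}
In particular $\dim\cH_\lambda\leq C\lambda^{d-1}$.
\end{proposition}

\begin{proof}
The form $(Ah,k)=\mu\langle Jh,k\rangle$ is symmetric, nonnegative and closed on $H^1_\circ$, which is compactly embedded in $\cH$. By Proposition~\ref{prop-N}, for $\vs\geq1/2$ we have $Ah\in H^\vs$ if and only if $h\in H^{\vs+1}$. So $A$ is the operator associated with this form, and $D(A^j)=H_\circ^{j+1/2}$ for all integers $j\geq0$. The equivalence of norms follows by interpolation.

For $h\in\cH_\lambda$ we have
\[
\Big\|\sum_{\ell>L}\pi_\ell h\Big\|\leq CL^{-1/2}|h|_1\leq C(\lambda/L)^{1/2}\|h\|.
\]
This is at most $\|h\|/2$ if $L=C_1\lambda$ with $C_1$ large. Then $\|h\|\leq2\|\sum_{\ell\leq L}\pi_\ell h\|$, and \eqref{low} follows.
\end{proof}

The kernel of $A$ is $\mathcal Y_1$, which corresponds to the translations. It is contained in every $\cH_\lambda$ and needs no separate treatment.

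\section{Feedback operator for the linear system}\label{sec-feed}

\subsection{A spectral inequality}

\begin{proposition}\label{prop-spec}
In both cases (I) and (II), there is $C>0$ such that
\[
\|h\|\leq e^{C\lambda}\|B^*h\|_{L^2}\qquad\text{for all }\lambda\geq1\text{ and }h\in\cH_\lambda .
\]
\end{proposition}

\begin{proof}
Let $\omega$ be a small ball, in $\Sp$ or in one of the phases, on whose closure $\chi$ does not vanish. It suffices to find $\theta\in(0,1)$, independent of $\lambda$, such that
\begin{equation}\label{holder}
\|h\|\leq e^{C\lambda}\|h\|^{1-\theta}\|B^*h\|_{L^2}^\theta .
\end{equation}

\emph{Case (I).} Set $a_\ell=\mu n_\ell(\ell-1)(\ell+d-1)=\beta\ell+O(1)$. If $\ell\geq C_2\lambda$ with $C_2$ large, then $\ell\geq\ell_0$ and $a_\ell\geq2\lambda$. For such $\ell$ there is $k\in\cH_\lambda$ with $(A-a_\ell)k=h$, and
\[
|k|_{3/2}\leq(1+\lambda)\lambda^{-1}\|h\|\leq2\|h\|.
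\]
With $\phi=\mu Jk$ we have $\pi_\ell h=\pi_\ell\cN\phi-n_\ell\pi_\ell\phi$. Lemma~\ref{lem-modes}(i) gives $\|\pi_\ell h\|_{L^2}\leq Ce^{-2\delta\ell}\|h\|$. For $\ell<C_2\lambda$ we use $\|\pi_\ell h\|_{L^2}\leq C\|h\|$. Altogether,
\[
\|\pi_\ell h\|_{L^2}\leq e^{C\lambda}e^{-2\delta\ell}\|h\|\qquad\text{for all }\ell .
\]
Hence $w(ry)=\sum_\ell r^\ell\pi_\ell h(y)$ is harmonic in $D=\Ba_{e^\delta}$, is bounded there by $e^{C\lambda}\|h\|$, and equals $h$ on $\Sp$. Lemma~\ref{lem-small} with $K=\Sigma=\Sp$ bounds $\|h\|_{L^2}$ by the right side of \eqref{holder}. We conclude with \eqref{low}.

\emph{Case (II).} Let $D$ be the phase that contains $\omega$. Choose $r_1$ with $\p\Ba_{r_1}\subset D$ and $\overline\Ba_{r_1}\subset\Omega$, and let $K\subset D$ be a compact neighborhood of $\p\Ba_{r_1}$. The field $u=\mathcal Uh$ is biharmonic in $D$. Lemma~\ref{lem-modes}(ii), interior estimates and Lemma~\ref{lem-small} with $\Sigma=D$ give
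\[
\|\pi_\ell h\|_{L^2}\leq e^{C\ell}\|u\|_{L^\infty(K)}\leq e^{C\ell}\|h\|^{1-\theta}\|B^*h\|_{L^2}^\theta,\qquad\ell\geq1.
\]
We sum over $\ell\leq C_1\lambda$ and use \eqref{low}.
\end{proof}

\subsection{Feedback operator and Lyapunov function}

For $z\in\cH_{5\lambda}$ we have $\|B^*z\|_\cV\leq C\lambda^s\|z\|$. This follows from Proposition~\ref{prop-A} in case (I), and from interior regularity in case (II). With Proposition~\ref{prop-spec}, we can thus fix $c_0>0$ such that $m=e^{c_0\lambda}$ satisfies
\begin{equation}\label{m}
\|z\|\leq m\|B^*z\|_{L^2},\qquad\|B^*z\|_\cV+|BB^*z|_{s-1/2}\leq m\|z\|\qquad(z\in\cH_{5\lambda},\ \lambda\geq1).
\end{equation}
Let $b\geq1$ and $\gamma=e^{-b\lambda/2}$. If $b$ is large enough, then for all $\lambda\geq1$
\begin{equation}\label{b}
4\gamma m^4\leq1,\qquad e^{b\lambda}-1\geq(5\lambda)^{2s},\qquad\gamma m^{-2}(e^{b\lambda}-1)\geq8\lambda .
\end{equation}
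The value of $b$ is fixed in section~\ref{sec-nl}, and until then the constants $C$ do not depend on it. We define
\begin{equation}\label{feedback}
w_\lambda(\xi)=e^{b(5\lambda-\xi)_+}-1,\qquad\cK_\lambda=-e^{-b\lambda/2}B^*w_\lambda(A).
\end{equation}
The range of $w_\lambda(A)$ lies in $\cH_{5\lambda}$. So $\cK_\lambda$ has rank at most $C\lambda^{d-1}$, and
\begin{equation}\label{Knorm}
\|\cK_\lambda h\|_\cV\leq e^{5b\lambda}\|h\|\leq e^{5b\lambda}|h|_s .
\end{equation}
Both $w_\lambda(A)$ and $\cK_\lambda$ are locally Lipschitz functions of $\lambda$ in operator norm. The Lyapunov function and its bilinear form are
\[
\cL_\lambda(h)=(w_\lambda(A)h,h)+|h|_s^2,\qquad\cL_\lambda(h,k)=(w_\lambda(A)h,k)+\big((1+A)^sh,(1+A)^{s-1}k\big).
\]
They satisfy
\begin{equation}\label{L1}
|h|_s^2\leq\cL_\lambda(h)\leq e^{5b\lambda}|h|_s^2,\qquad|\cL_\lambda(h,k)|\leq e^{5b\lambda}|h|_{s+1/2}|k|_{s-1/2}.
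\end{equation}
The weight of an eigenvalue $\xi$ in $\cL_\lambda$ is $e^{b(5\lambda-\xi)_+}+\big((1+\xi)^{2s-1}-1\big)$, and both terms are nonnegative. Therefore
\begin{equation}\label{L2}
\cL_\lambda(h)\leq\cL_{\lambda_1}(h)\leq e^{5b(\lambda_1-\lambda)}\cL_\lambda(h)\qquad\text{for }\lambda_1\geq\lambda\geq1 .
\end{equation}

\begin{proposition}\label{prop-lyap}
For all $\lambda\geq1$ and $h\in H_\circ^{s+1/2}$,
\[
\cL_\lambda(h,-Ah+B\cK_\lambda h)\leq-\tfrac32\lambda\,\cL_\lambda(h)-\tfrac38|h|_{s+1/2}^2 .
\]
\end{proposition}

\begin{proof}
Let $z=w_\lambda(A)h$. By \eqref{adj}, \eqref{m}, Young's inequality and the first condition in \eqref{b},
\[
\cL_\lambda(h,B\cK_\lambda h)\leq-\gamma m^{-2}\|z\|^2+\gamma m\|z\|\,|h|_{s+1/2}\leq-\tfrac12\gamma m^{-2}\|z\|^2+\tfrac18|h|_{s+1/2}^2 .
\]
All remaining terms are diagonal in an eigenbasis of $A$. With $w=w_\lambda(\xi)$ and $\varpi=(1+\xi)^{2s-1}$, it suffices to check that
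\[
\xi(w+\varpi)+\tfrac12\gamma m^{-2}w^2\geq\tfrac32\lambda(w+\varpi)+\tfrac12(1+\xi)\varpi\qquad\text{for all }\xi\geq0 .
\]
If $\xi\geq4\lambda$, this follows from $\xi\geq\frac32\lambda+\frac12(1+\xi)$. If $\xi<4\lambda$, then \eqref{b} gives $w\geq e^{b\lambda}-1\geq\varpi$ and
\[
\tfrac12\gamma m^{-2}w^2\geq4\lambda w\geq\tfrac32\lambda(w+\varpi)+\tfrac12\varpi .
\]
We add $\xi(w+\varpi)\geq\frac12\xi\varpi$ to conclude.
\end{proof}

\section{Feedback stabilization of the nonlinear system}\label{sec-nl}

We need a local existence and continuation result, which is proved in Appendix~\ref{app3}.

\begin{lemma}\label{lem-loc}
There is $\eta_0>0$ such that the following holds when $\|f\|_{L^\infty(0,\infty;\cF)}\leq\eta_0$.
\begin{itemize}
\item[(i)] If a solution on $[0,T)$, $T<\infty$, satisfies $|h|_s\leq\eta_0$ and $\|v\|_\cV\leq\eta_0$, then $h\in\cZ_T$ and
\begin{equation}\label{energy}
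\frac{d}{dt}|h|_s^2+|h|_{s+1/2}^2\leq C\big(|h|_s^2+\|v\|_\cV^2+\|f\|_\cF^2\big).
\end{equation}
\item[(ii)] Let $\cK(t,h)\in\cV$ be continuous, and Lipschitz in $h\in H^s_\circ$, near a point $(t_0,h_0)$ with $|h_0|_s<\eta_0$ and $\|\cK(t_0,h_0)\|_\cV<\eta_0$. Then \eqref{sys} with $v=\cK(t,h)$ and $h(t_0)=h_0$ has a solution on some interval $[t_0,t_0+T]$. If $f=0$, any two such solutions coincide near $t_0$.
\end{itemize}
\end{lemma}

For $h\in\cZ_T$, the maps $t\mapsto|h(t)|_s^2$ and $t\mapsto h(t)\in\cH$ are absolutely continuous. Hence $\frac d{dt}\cL_\lambda(h)=2\cL_\lambda(h,h')$ outside a null set of times that does not depend on $\lambda$. Consider such a time, at which \eqref{evol} holds and at which, for some $\lambda\geq1$,
\begin{equation}\label{boot}
v=\cK_\lambda h,\qquad|h|_s\leq e^{-11b\lambda},\qquad\|f\|_\cF\leq e^{-6b\lambda}.
\end{equation}
By \eqref{Knorm} we have $\|v\|_\cV\leq e^{-6b\lambda}$, so $\|\bx\|_s\leq Ce^{-6b\lambda}$. Then \eqref{Q1} and \eqref{L1} give
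\[
|\cL_\lambda(h,\mathcal R\tilde f+Q(\bx))|\leq Ce^{5b\lambda}\|f\|_\cF|h|_{s+1/2}+Ce^{-b\lambda}|h|_{s+1/2}^2 .
\]
We now fix $b$ so large that \eqref{b} holds, that $e^{-6b}<\eta_0$, and that the right side above is at most $\frac18|h|_{s+1/2}^2+\frac12e^{11b\lambda}\|f\|_\cF^2$ for all $\lambda\geq1$. By Proposition~\ref{prop-lyap}, \eqref{boot} then implies
\begin{equation}\label{key}
2\cL_\lambda(h,h')\leq-3\lambda\,\cL_\lambda(h)-\tfrac12|h|_{s+1/2}^2+e^{11b\lambda}\|f\|_\cF^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $\varrho=|h_0|_s+\|e^{\lambda t}f\|_{L^2(0,\infty;\cF)}$. If the constant in the statement is large enough, then $\varrho\leq e^{-17b\lambda}$ and $\|f\|_{L^\infty(0,\infty;\cF)}\leq e^{-6b\lambda}$. A maximal solution exists by Lemma~\ref{lem-loc}(ii), and it is unique if $f=0$. Let $h$ be any maximal solution. As long as $|h|_s\leq e^{-11b\lambda}$, we multiply \eqref{key} by $e^{2\lambda t}$ and integrate:
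\[
e^{2\lambda t}|h(t)|_s^2+\frac12\int_0^te^{2\lambda\tau}|h(\tau)|_{s+1/2}^2\,d\tau\leq e^{11b\lambda}\varrho^2\leq e^{-23b\lambda}.
\]
So $|h|_s$ never reaches $e^{-11b\lambda}$, and $h$ is global by Lemma~\ref{lem-loc}. Finally \eqref{evol}, \eqref{Q1} and \eqref{Knorm} give $|h'|_{s-1/2}\leq Ce^{5b\lambda}|h|_{s+1/2}+C\|f\|_\cF$, which completes the estimate in $\cZ_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Set $\alpha=1/(9b)$ and $\cE(\lambda,h)=e^{22b\lambda}\cL_\lambda(h)$. By \eqref{L1} and \eqref{L2}, for $\lambda_1\geq\lambda\geq1$,
\begin{gather}
e^{22b\lambda}|h|_s^2\leq\cE(\lambda,h)\leq e^{27b\lambda}|h|_s^2,\label{E1}\\
e^{22b(\lambda_1-\lambda)}\cE(\lambda,h)\leq\cE(\lambda_1,h)\leq e^{27b(\lambda_1-\lambda)}\cE(\lambda,h).\label{E2}
\end{gather}
In particular, $\cE(\lambda,h)\leq1$ implies the condition on $h$ in \eqref{boot}.

(a) Assume $e^{27b}|h_0|_s^2<1$, and let $h$ be the maximal solution. The function $e(t)=\cE(\lambda(t),h(t))$ is locally absolutely continuous. As long as $e\leq1$, \eqref{E2} and \eqref{key} give
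\[
e'\leq(27b\lambda'-3\lambda)\,e=0\qquad\text{almost everywhere}.
\]
Hence $e(t)\leq e^{27b}|h_0|_s^2$ for all $t$. By \eqref{E1} and \eqref{Knorm},
\[
|h(t)|_s\leq e^{-11b\lambda(t)}e(t)^{1/2},\qquad\|v(t)\|_\cV\leq e^{-6b\lambda(t)}e(t)^{1/2}.
\]
The solution is global by Lemma~\ref{lem-loc}, and (a) follows.

(b) Let $0<|h|_s<e^{-14b}$. Then $\cE(1,h)<1$, so by \eqref{E2} there is a unique $\Lambda(h)>1$ with $\cE(\Lambda(h),h)=1$. From \eqref{E1} and \eqref{E2},
\begin{equation}\label{Lam}
e^{-27b\Lambda(h)}\leq|h|_s^2\leq e^{-22b\Lambda(h)},\qquad22b\,|\Lambda(h_1)-\Lambda(h_2)|\leq|\log\cE(\Lambda(h_1),h_2)| .
\end{equation}
The second inequality shows that $\Lambda$ is locally Lipschitz. We set $\cK(h)=\cK_{\Lambda(h)}h$ and $\cK(0)=0$. This map is locally Lipschitz away from $0$, and $\|\cK(h)\|_\cV\leq e^{5b\Lambda(h)}|h|_s\leq|h|_s^{6/11}$.

Consider a solution on an interval where $0<|h|_s<e^{-14b}$, and let $\lambda(t)=\Lambda(h(t))$. By \eqref{L1} and \eqref{Lam}, the increments of $\lambda$ are locally bounded by a constant times $\int|h|_{s+1/2}|h'|_{s-1/2}\,dt$. So $\lambda$ is locally absolutely continuous. For almost every $t$, \eqref{key} gives
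\[
\log\cE(\lambda(t),h(t+\tau))\leq-3\lambda(t)\tau+o(\tau)\qquad\text{as }\tau\to0^+ .
\]
Since $\cE(\lambda(t+\tau),h(t+\tau))=1$, we deduce from \eqref{E2} that $27b(\lambda(t+\tau)-\lambda(t))\geq3\lambda(t)\tau-o(\tau)$. That is, $\lambda'\geq\alpha\lambda$.

In particular $\lambda$ increases. As $\Lambda(h)\to\infty$ when $h\to0$, no solution can leave $0$. If $0<|h_0|_s\leq e^{-18b}$, then \eqref{Lam} yields, as long as $0<|h|_s<e^{-14b}$,
\[
|h(t)|_s\leq\exp\big(-11b\Lambda(h_0)e^{\alpha t}\big)\leq|h_0|_s^{\frac{22}{27}e^{\alpha t}}\leq e^{-44b/3}.
\]
So the solution stays in the domain of $\cK$. By Lemma~\ref{lem-loc} it is unique and can be continued unless it reaches $0$, in which case it continues by $0$. Since $6/11$ and $22/27$ are larger than $1/2$, the stated bounds in the equivalent norm $\|\cdot\|_{H^s}$ follow after shrinking the domain of $\cK$, and then $\eta$.
\end{proof}

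\section{On the optimality of the rates}\label{sec-opt}

We work under the assumptions of Theorem~\ref{th3}. After a rotation, $\chi$ is supported in $\{\vartheta\leq\pi-\vartheta_0\}$, where $y_1=\cos\vartheta$. Let $P_\ell\in\mathcal Y_\ell$ be the harmonic that depends only on $\vartheta$ and equals $1$ at $\vartheta=0$. Recall that $\|P_\ell\|_{L^2}^2=|\Sp|/\dim\mathcal Y_\ell$. Fix $\rho>\pi\beta/(2\vartheta_0)$ and set $q=\beta/\rho$, so that $q\pi/2<\vartheta_0$. Constants may now depend on $\rho$. With the notation of Lemma~\ref{lem-modes}(iii), the series
\[
\Phi(t)=\sum_{\ell>x_0}(-1)^\ell\ell^{-q\ell}e^{a(\ell)t}P_\ell
\]
defines a smooth solution of the adjoint equation $\Phi'=A\Phi$ for all $t\geq0$. It is much smaller on the support of $\chi$ than on the whole sphere.

\begin{lemma}\label{lem-Phi}
There exist $c_1,c_2,c_3,t_0>0$ and, for each $t\geq t_0$, a spherical harmonic $k_t\in H^s_\circ$ with $\|k_t\|_{H^s}=1$, such that
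\[
(k_t,\Phi(t))\geq\exp(c_1e^{\rho t}),\qquad\|\Phi(t)\|\leq\exp(c_2e^{\rho t}),\qquad\|\chi\Phi(t)\|_{L^\infty}\leq\exp(c_3t^2).
\]
\end{lemma}

\begin{proof}
We have $\ell^{-q\ell}e^{a(\ell)t}=\exp\big(q\ell(\rho t-\log\ell)+O(t)\big)$. The $P_\ell$ with $\ell>x_0$ are eigenfunctions of $\cN$, so they are orthogonal in $\cH$. Take $\ell=\lfloor e^{\rho t-1}\rfloor$ and $k_t=(-1)^\ell P_\ell/\|P_\ell\|_{H^s}$. For large $t$ we get $(k_t,\Phi(t))\geq\ell^{-C}e^{q\ell-Ct}$, which proves the first bound. Maximizing $qx(\rho(t+1)-\log x)$ over $x>0$, we find
\[
\ell^{-q\ell}e^{\beta\ell t}\leq e^{-\beta\ell}\exp\big(qe^{\rho(t+1)-1}\big),
\]
and the second bound follows by summation.

For the third bound, let $\vartheta_0\leq\varphi\leq2\pi-\vartheta_0$. We claim that
\[
\Psi_t(\varphi):=\sum_{\ell>x_0}\ell^{-q\ell}e^{a(\ell)t}e^{i\ell\varphi}=\int_{\p\mathcal D}z^{-qz}e^{a(z)t}\frac{e^{iz\varphi}}{e^{2\pi iz}-1}\,dz .
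\]
Let $z=x+i\xi\in\mathcal D$ lie on $\p\mathcal D$ or on a vertical line of half-integer abscissa. These points stay away from the integers, so the quotient is bounded by $Ce^{-\vartheta_0|\xi|}$. Also $|z^{-qz}|\leq x^{-qx}e^{q\pi|\xi|/2}$. With $\epsilon=\vartheta_0-q\pi/2>0$, the integrand is thus bounded by $Cx^{-qx}e^{\beta xt+Ct}e^{-\epsilon|\xi|}$. We truncate $\mathcal D$ along the vertical lines and let their abscissa tend to infinity. The residue theorem then gives the claim. On $\p\mathcal D$ we have $x=x_0+|\xi|^{1/2}$, and so
\[
|\Psi_t(\varphi)|\leq Ce^{Ct}\int_\R e^{\beta t|\xi|^{1/2}-\epsilon|\xi|}\big(1+|\xi|^{-1/2}\big)\,d\xi\leq Ce^{Ct^2}.
\]

If $d=2$, then $P_\ell=\cos\ell\vartheta$ and $\Phi(t)=\Re\Psi_t(\pi+\vartheta)$, and we are done. If $d\geq3$, we use the Dirichlet--Mehler formula \cite[(18.10.1)]{DLMF}:
\[
P_\ell=c_d(\sin\vartheta)^{3-d}\int_0^\vartheta\cos\big((\ell+\tfrac{d-2}2)\varphi\big)(\cos\varphi-\cos\vartheta)^{(d-4)/2}\,d\varphi .
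\]
It expresses $\Phi(t)$ as the integral of $\Re\big(e^{i(d-2)\varphi/2}\Psi_t(\pi+\varphi)\big)$ against a positive measure on $(0,\vartheta)$. For $\vartheta\leq\pi-\vartheta_0$, the quantities $\sin\vartheta$ and $\cos\varphi-\cos\vartheta$ are comparable to $\vartheta$ and $\vartheta^2-\varphi^2$. The mass of this measure is therefore bounded, and the third bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Fix $T$, $M$ and $\tau\geq t_0$. Let $h_0=\eta k_\tau$, and let $h$ be a solution with $\|v\|_{L^\infty(0,T;\cV)}\leq M\eta$. If $\eta>0$ is small, \eqref{energy}, Gronwall's lemma and a continuity argument show that $h$ is $O(\eta)$ in $L^\infty(0,T;H^s)\cap L^2(0,T;H^{s+1/2})$, uniformly in $v$. By \eqref{Q1}, $Q(\bx)$ is $O(\eta^2)$ in $L^2(0,T;\cH)$. We take the inner product of \eqref{evol} with $\Phi(\tau+t)$ and obtain
\[
\eta\,(k_\tau,\Phi(\tau))=(h(T),\Phi(\tau+T))-\int_0^T\langle v(t),\chi\Phi(\tau+t)\rangle\,dt+O(\eta^2).
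\]
For all small $\eta$, Lemma~\ref{lem-Phi} gives
\[
\exp(c_1e^{\rho\tau})\leq C\exp(c_2e^{\rho(\tau+T)})\frac{\|h(T)\|_{H^s}}\eta+CMT\exp(c_3(\tau+T)^2)+1,
\]
with $C$ independent of $T$, $M$ and $\tau$. Consequently $\|h(T)\|_{H^s}\geq\eta\exp(-c_2e^{\rho(\tau+T)})$ whenever
\begin{equation}\label{cond}
\exp(c_1e^{\rho\tau})\geq C+1+CMT\exp(c_3(\tau+T)^2).
\end{equation}
In case (a), we choose $\rho<\bar\alpha$ and $\tau=c_4T$, where $c_4>0$ satisfies $\rho(1+c_4)<\bar\alpha$. For large $T$, \eqref{cond} holds and $c_2e^{\rho(\tau+T)}\leq e^{\bar\alpha T}$.

In case (b), we define $\tau$ by $c_2e^{\rho(\tau+1)}=\lambda/2$. Then $\tau=O(\log\lambda)$, and the left side of \eqref{cond} is $e^{2c\lambda}$ with $c=c_1e^{-\rho}/(4c_2)$. So \eqref{cond} holds with $T=1$ and $M=e^{c\lambda}$ for large $\lambda$.
\end{proof}

\section{Comments on the Lagrangian description}\label{sec-lag}

In \cite{Cou22} the kinematic condition \eqref{sys-d} is written $\p_tX=u\circ X$, with $\Gamma(t)=X(\Sp,t)$, and the feedback also prescribes the limit of the parameterization $X$. With a control on the whole interface, this conclusion too extends to every dimension. We take $\Id$ as the target. Any other smooth parameterization of $\Sp$ reduces to this one by relabeling the particles. Let $\Pi=I-y\otimes y$, and let $\Delta_\Sp$ act on vector fields componentwise.

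\begin{proposition}\label{prop-lag}
Let $d\geq2$, $s>(d+1)/2$ and $\lambda>0$. There is a finite-rank operator $\mathbf K_\lambda$ on $\HH^s$ with the following property. Consider \eqref{sys-a}--\eqref{sys-c} with $f_c=0$, $\p_tX=u\circ X$, $Z=X-\Id$ and
\[
|N(Z)|\,g\circ X=-\mu\Pi(1-\Delta_\Sp)\Pi Z+\mathbf K_\lambda Z .
\]
Assume that $X(\Sp,0)$ encloses the same volume as $\Sp$, and that $\varrho=\|Z(0)\|_{H^s}+\|e^{\lambda t}f\|_{L^2(0,\infty;\cF)}$ is small enough. Then there is a solution, which is unique if $f=0$. Every maximal solution is global and satisfies
\[
\|e^{\lambda t}Z\|_{L^2(0,\infty;\HH^{s+1/2})\cap H^1(0,\infty;\HH^{s-1/2})}\leq C_\lambda\varrho .
\]
\end{proposition}

\begin{proof}
Let $\mathbf W^\vs=\{z\in\HH^\vs:\langle z,y\rangle=0\}$, and let $z$ be the $L^2$-orthogonal projection of $Z$ onto $\mathbf W^0$. The operator $\cP_0=\cP(0)(\cdot,0)$ is symmetric and coercive on $\mathbf W^{-1/2}$, by the argument of Proposition~\ref{prop-N}. It is an isomorphism from $\mathbf W^{\vs-1}$ onto $\mathbf W^\vs$ for $\vs\geq1/2$, by Lemma~\ref{lem-reg} and the regularity of the Dirichlet problem in each phase. The operator
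\[
\mathbf Jz=\mu\,(J(z\cdot y))\,y+\mu\Pi(1-\Delta_\Sp)\Pi z
\]
is symmetric and nonnegative in $\mathbf W^0$, with principal part $-\mu\Delta_\Sp$. As in Proposition~\ref{prop-A}, $\mathbf A=\cP_0\mathbf J$ is then self-adjoint and nonnegative for $\langle\cP_0^{-1}\cdot,\cdot\rangle$, has compact resolvent, and defines equivalent norms $|\cdot|_\vs$ on the spaces $\mathbf W^\vs$. Let $\mathbf P$ be its spectral projection on $[0,4\lambda+1]$, and set $\mathbf K_\lambda Z=-(4\lambda+1)\cP_0^{-1}\mathbf Pz$. Then
\[
\mathbf A_\lambda:=\mathbf A+(4\lambda+1)\mathbf P\geq\tfrac12(1+\mathbf A)+2\lambda .
\]

The enclosed volume is a polynomial in $Z\in\HH^s$, with differential $\langle N(Z),\cdot\rangle$. It is conserved, by \eqref{flux}. By the implicit function theorem, the volume constraint reads $Z=z+\psi(z)y$ near $0$, where $\psi$ is smooth and real-valued, $\psi(0)=0$, and
\[
\psi'(z)k=-\langle N(Z),k\rangle/\langle N(Z),y\rangle .
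\]
Thus $\psi'(0)=0$, and $\psi'(z)$ is bounded for the $L^2$ norm. By mollification in time, $Z$ inherits the regularity and the estimates of $z$. On the constraint, $\p_tZ=u\circ X$ is equivalent to its projection onto $\mathbf W^0$, because both sides are orthogonal to $N(Z)$ and $\langle N(Z),y\rangle\neq0$.

The function $\kappa\circ X+d-1$ is quasilinear of order two in $Z$, and its linearization at $0$ is $-J(Z\cdot y)$. By Proposition~\ref{prop-P}, the projected equation is $z'+\mathbf A_\lambda z=\mathbf F(z,\tilde f)$. Here $\mathbf F$ is affine in $\tilde f$ and, for small $z$, $z_1$, $z_2$,
\begin{align*}
|\mathbf F(z,\tilde f)|_{s-1/2}&\leq C|z|_s|z|_{s+1/2}+C\|\tilde f\|_\cF,\\
|\mathbf F(z_1,\tilde f)-\mathbf F(z_2,\tilde f)|_{s-1/2}&\leq C\sum_{i=1,2}\Big(|z_i|_s|z_1-z_2|_{s+1/2}+\big(|z_i|_{s+1/2}+\|\tilde f\|_\cF\big)|z_1-z_2|_s\Big).
\end{align*}
In contrast with Lemma~\ref{lem-Q}, the force never multiplies a norm of order $s+1/2$. The argument of Appendix~\ref{app3} therefore applies with $\|f\|_{L^2(0,T;\cF)}$ in place of $T^{1/2}\|f\|_{L^\infty(0,T;\cF)}$. It gives local existence, and uniqueness for $f=0$. As long as $|z|_s$ is small,
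\[
\frac d{dt}|z|_s^2+4\lambda|z|_s^2+\tfrac12|z|_{s+1/2}^2\leq C\|f\|_\cF^2 ,
\]
and we conclude as in the proof of Theorem~\ref{th1}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-reg}}\label{app1}

For $\vs=0$ the result follows from Korn's inequality and the surjectivity of the divergence, even for $f\in\HH^{-1}(\Omega)$. Let $\vs\geq1$ be an integer, and assume the result for $\vs-1$. Away from $\Sp$ we use the interior and boundary estimates for the Stokes system \cite[Chapter~IV]{Gal11}.

Near $\Sp$ we multiply $(u,p)$ by a radial cutoff equal to $1$ near $\Sp$. By the induction hypothesis, the product solves a problem of the form \eqref{trans} with data of the same regularity, supported in a shell. Since $\nu$ is radial, this problem commutes with rotations. We apply the estimate of order $\vs-1$ to difference quotients along rotations. This bounds the angular derivatives of $(u,p)$ in $H^\vs_\pm\times H^{\vs-1}_\pm$.

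In each phase, write $u=u_ry+u_\tau$ with $u_\tau\cdot y=0$. The divergence equation gives $\p_ru_r\in H^\vs$. The radial momentum equation then gives $\p_rp\in H^{\vs-1}$, and the tangential one gives $\p_r^2u_\tau\in H^{\vs-1}$, with the corresponding bounds. This completes the induction. Non-integer exponents follow by interpolation.\qed

\subsection{Proof of Lemma~\ref{lem-modes}}\label{app2}

The computation is a $d$-dimensional form of Lamb's solution \cite{Lam32}. By density we may take $\phi$ smooth. Then $u=u_\phi$ and its pressure $p$ are smooth up to $\Sp$ on each side.

\paragraph{Separation of variables.}
Let $Y\in\mathcal Y_\ell$ with $\ell\geq1$ and $\|Y\|_{L^2}=1$. Set $\ell'=2-d-\ell$ and
\[
U(r)=\int_\Sp u(ry)\cdot y\,Y\,dy,\qquad V(r)=\int_\Sp u(ry)\cdot\nabla_\Sp Y\,dy,\qquad P(r)=\int_\Sp p(ry)\,Y\,dy .
\]
Thus $U(1)=\langle\cN\phi,Y\rangle$. Incompressibility gives $V=rU'+(d-1)U$. Since $u$ is continuous, $c=(U(1),U'(1))^T$ takes the same value on both sides. In each phase $\Delta p=0$ and $\nu\Delta(x\cdot u)=x\cdot\nabla p$. So $x\cdot u$ is biharmonic, and
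\[
\prod_{j\in\{\ell,\ell'\}}(r\p_r-j+1)(r\p_r-j-1)\,U=0 .
\]
In the variable $\log r$, the vector $((\ell^{-1}r\p_r)^iU)_{0\leq i\leq3}$ solves a linear system whose matrix has norm at most $C\ell$. Gronwall's lemma between $r_1$ and $1$, followed by the supremum over $Y$, proves (ii).

From now on $\ell\geq2$. The four exponents $\ell\pm1$, $\ell'\pm1$ are then distinct. For $j\in\{\ell,\ell'\}$ we have $\Delta(r^{j+2}Y)=2(2j+d)r^jY$. Hence, in each phase, $(U,P)$ is the sum over $j\in\{\ell,\ell'\}$ of the pairs
\[
U_j=\alpha_jr^{j-1}+\alpha_j'r^{j+1},\qquad P_j=\frac{2\nu(2j+d)}j\,\alpha_j'r^j .
\]
Only $j=\ell$ occurs in $\Ba_1$, where $u$ is bounded. At $r=1$, the moments of the stress are
\begin{align*}
\langle\sigma y\cdot y,Y\rangle&=2\nu U'-P,\\
\langle\sigma y,\nabla_\Sp Y\rangle&=\nu\big(V'-V+\ell(\ell+d-2)U\big)=\nu\big(U''+(d-1)U'+(\ell-1)(\ell+d-1)U\big).
\end{align*}
At $r=1$ we also have $2\alpha_j'=U_j'-(j-1)U_j$ and $U_j''=(2j-1)U_j'-(j^2-1)U_j$. Moreover $(\ell-1)(\ell+d-1)=(j-1)(j+d-1)$. So the contribution of $(U_j,P_j)$ to the two moments is $\nu\mathsf T_j(U_j(1),U_j'(1))^T$, where
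\[
\mathsf T_j=\begin{pmatrix}2j+d-2-d/j&-d/j\\(d-2)(j-1)&2j+d-2\end{pmatrix}.
\]
Let $e=(U_\ell(1),U_\ell'(1))^T$ be the Cauchy data of the growing part of the \emph{outer} solution. The decaying part has Cauchy data $c-e$. The jump condition $\sigma^-y-\sigma^+y=\phi y$ becomes
\begin{equation}\label{jump}
\mathsf M(\ell)\,c=\begin{pmatrix}\langle\phi,Y\rangle\\0\end{pmatrix}+\nu^+(\mathsf T_\ell-\mathsf T_{\ell'})\,e,
\end{equation}
where, as $|z|\to\infty$ in $\mathbb C$,
\begin{equation}\label{M}
\mathsf M(z)=\nu^-\mathsf T_z-\nu^+\mathsf T_{2-d-z}=(\nu^++\nu^-)\,z\begin{pmatrix}2&0\\d-2&2\end{pmatrix}+O(1).
\end{equation}

\paragraph{General container.}
Fix $r_1>1$ with $\overline\Ba_{r_1}\subset\Omega$. By Lagrange interpolation at the four distinct integer exponents, each monomial of the outer solution is obtained from $U$ by applying a cubic polynomial in $r\p_r$ with coefficients $O(\ell^3)$. At $r=r_1$, the derivatives of $U$ of order at most $3$ are bounded by $C\|\phi\|_{H^{-1/2}}$, by interior regularity. Hence
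\[
|e|\leq C\ell^4r_1^{-\ell}\|\phi\|_{H^{-1/2}}.
\]
For large $\ell$, set $n_\ell=(\mathsf M(\ell)^{-1})_{11}$. Then \eqref{jump} and \eqref{M} give (i), for any $\delta>0$ with $e^{2\delta}<r_1$.

\paragraph{Concentric container.}
If $\Omega=\Ba_R$, the no-slip condition gives $U(R)=U'(R)=0$. We have $(U_j(R),RU_j'(R))^T=R^j\mathsf H_j(U_j(1),U_j'(1))^T$, where
\[
\mathsf H_j=\mathsf V_j\begin{pmatrix}R^{-1}&0\\0&R\end{pmatrix}\mathsf V_j^{-1},\qquad\mathsf V_j=\begin{pmatrix}1&1\\j-1&j+1\end{pmatrix}.
\]
Since $\det\mathsf V_j=2$, the matrices $\mathsf H_j^{\pm1}$ are polynomial in $j$. The boundary condition reads $e=\mathsf S(\ell)(c-e)$, with $\mathsf S(z)=-R^{2-d-2z}\mathsf H_z^{-1}\mathsf H_{2-d-z}$.

On $\mathcal D$ we have $|z|\leq\Re z+(\Re z)^2$, so $z\,\mathsf S(z)$ is uniformly small there when $x_0$ is large. We may thus eliminate $e$ from \eqref{jump}. We find $\mathsf M_R(\ell)c=(\langle\phi,Y\rangle,0)^T$ for $\ell>x_0$, where
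\[
\mathsf M_R(z)=\mathsf M(z)-\nu^+(\mathsf T_z-\mathsf T_{2-d-z})(I+\mathsf S(z))^{-1}\mathsf S(z).
\]
This matrix is holomorphic near $\mathcal D$ and has the expansion \eqref{M} on $\mathcal D$. It is therefore invertible there if $x_0$ is large. We obtain $\langle\cN\phi,Y\rangle=(\mathsf M_R(\ell)^{-1})_{11}\langle\phi,Y\rangle$ for all $\phi$, and by symmetry $\cN Y=(\mathsf M_R(\ell)^{-1})_{11}Y$. This proves (iii), with $a(z)=\mu(z-1)(z+d-1)(\mathsf M_R(z)^{-1})_{11}$.\qed

\subsection{Proof of Lemma~\ref{lem-loc}}\label{app3}

(i) We pair \eqref{evol} with $h$ in the inner product of $|\cdot|_s$. By \eqref{Q1},
\[
\frac12\frac d{dt}|h|_s^2+|h|_{s+1/2}^2\leq|h|_s^2+C\eta_0|h|_{s+1/2}^2+C(\|v\|_\cV+\|f\|_\cF)|h|_{s+1/2}.
\]
For small $\eta_0$ this gives \eqref{energy}, so $h\in L^2(0,T;H^{s+1/2})$. The equation then gives $h'\in L^2(0,T;H^{s-1/2})$.

(ii) We may take $t_0=0$ and $T\leq1$. By the spectral theorem, the problem $k'+Ak=F$, $k(0)=0$, has a unique solution, with $\|k\|_{\cZ_T}\leq C\|F\|_{L^2(0,T;H^{s-1/2})}$ and $C$ independent of $T$. Let $h_*(t)=e^{-tA}h_0$, let $L$ be the Lipschitz constant of $\cK$, and set
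\[
\mathcal B=\{h\in\cZ_T:\ h(0)=h_0,\ \|h-h_*\|_{\cZ_T}\leq\epsilon\}.
\]
We take $\epsilon$ small, and then $T$ so small that $\|h_*\|_{L^2(0,T;H^{s+1/2})}\leq\epsilon$, and that $|h|_s$ and $\|\cK(t,h)\|_\cV$ stay below $\eta_0$ for $h\in\mathcal B$.

First regard $\tilde f$ as given, with $\|\tilde f(t)\|_\cF\leq C\|f(t)\|_\cF$. To $h\in\mathcal B$ we associate the solution of the linear equation with initial value $h_0$ whose right side is that of \eqref{evol}, evaluated at $(h,\cK(t,h),\tilde f)$. By \eqref{Q2}, this map is Lipschitz in $\cZ_T$, with constant at most
\[
C\big(\eta_0+(1+L)(\epsilon+T^{1/2})\big).
\]
This is at most $1/2$ if $\eta_0$ is small, independently of $L$, and if $\epsilon$ and $T$ are small. The distance from $h_*$ to its image tends to $0$ with $T$, uniformly in $\tilde f$. So for small $T$ the map is a contraction of $\mathcal B$. We call its fixed point $\mathcal S(\tilde f)$. Every solution belongs to $\mathcal B$ for small $T$, so the case $f=0$ is settled.

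In general $\tilde f$ depends on the interface, and we write it $\tilde f_h$. Fix $s'$ with $\max(s-\frac12,\frac{d+1}2)<s'<s$. The set $\mathcal B$ is convex, and it is compact in $C([0,T];H^{s'})$ by the Aubin--Lions--Simon lemma. Let $h_i\to h$ in $\mathcal B$ for this topology. By the continuity of composition, $\tilde f_{h_i}(t)\to\tilde f_h(t)$ in $\cF$ for almost every $t$, with the bound $C\|f(t)\|_\cF$. By dominated convergence, the corresponding contractions converge at each point of $\mathcal B$. Since their Lipschitz constants are at most $1/2$, their fixed points converge. Thus $h\mapsto\mathcal S(\tilde f_h)$ is continuous from $\mathcal B$ to itself, and Schauder's theorem provides a solution.\qed

\end{document}
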